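# The Width of Time-Bounded Flooding in Disjunctive Timed Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A disjunctive timed network consists of identical timed automata that can test whether another process occupies a given location. When invariants force processes to move on, keeping a location occupied (*flooding* it) can use up processes. We ask how the least number $w(T)$ of processes that can flood a location until time $T$ grows, for a fixed automaton for which this number is always finite. We prove that $w(T)=O(T^3)$ for any number of clocks, and that $w(T)=O(T^2)$ for one clock. If $w$ is unbounded, then it is $\Omega(\log T/\log\log T)$, and $\Omega(\log T)$ for one clock. All four bounds are attained, the general ones with two clocks. With more clocks and diagonal constraints, every rational exponent in $(0,3]$ occurs. For automata without strict clock constraints we obtain a complete classification: $w$ is bounded or $\Theta(T^{1/h})$ for a computable integer $h\ge1$.

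## 1 Introduction

Parameterized verification asks whether a system is correct for every number of processes. A standard tool is a *cutoff*, a network size that already exhibits all relevant behavior. In *disjunctive timed networks* (DTNs), the processes are timed automata, and a transition may require another process to be in a given location. Spalazzi and Spegni [11] showed that DTNs have cutoffs if these guard locations carry no invariants, and that they have none in general.

André, Eichler, Jacobs and Karra [3] recovered cutoffs for some DTNs with invariants. They introduced *flooding computations*, in which several processes take turns to keep a location occupied forever, and called the number of these processes the *width*. For automata with one clock, they gave a sufficient condition for a finite width.

It can also happen that a location can be flooded up to any deadline, although no fixed network floods it forever. We study the question that this case raises: *how many processes does it take to keep a location occupied until time $T$?*

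**Motivating Example: Disposable Relays.** A supervisor may stay in its location only while it receives regular heartbeats. There is one heartbeat per time unit, each slightly earlier within its unit than the previous one. A heartbeat at time $t$ must be authorized by a chain of single-use relays that fire at times $t,t-1,t-2,\dots$ No two heartbeats can share a relay, so $T$ heartbeats consume about $T^2/2$ processes.

Helpers may in turn need helpers, and one might expect repeated nesting to give arbitrary powers of $T$, or exponential growth. We show that it can give $T^3$ and nothing larger.

**Contributions.** Fix an automaton and a location for which the width $w(T)$ is finite for all $T$.

1. We prove that $w(T)=O(T^3)$, and that $w(T)=O(T^2)$ for one clock (Theorems 1 and 2). Invariants are unrestricted and timelocks are allowed. The proof also gives a substitute for cutoffs: any behavior of one process with $\ell$ transitions before time $T$ occurs in a network of size $O(T^3+\ell T)$ (Corollary 1).
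2. We show that an unbounded width is $\Omega(\log T/\log\log T)$, and $\Omega(\log T)$ for one clock (Theorem 3).
3. For automata without strict constraints, we show that the width is bounded or $\Theta(T^{1/h})$, and we compute the case and the integer $h$ (Theorem 4).
4. We construct automata with one or two clocks that attain all these bounds (Theorems 5 and 6). Using more clocks and diagonal constraints, we obtain width $\Theta(T^\alpha)$ for every rational $\alpha\in(0,3]$ (Theorem 7).

**Related work.** The closest work is [3], which treats constant width. André, Jacobs, Karra and Sankur [4] subsequently proved that parameterized reachability is decidable for DTNs with invariants. We take from them the division of global time into slots and the idea of moving events within a slot. André, Jacobs and Lefaucheux [5] remark that invariants can make many processes necessary. To our knowledge, the growth of this number with time has not been determined before.

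For discrete-time networks, Aminof et al. [2] decide which behaviors a finite network can sustain forever. The distinction between bounded and unbounded width in Theorem 4 is a question of that kind; our contribution there is the exact rate. The level-by-level argument in its proof follows a pattern from the analysis of vector addition systems (see [12]).

Colcombet, Daviaud and Zuleger [8] showed that, under size-change constraints, the longest trace over a domain of size $n$ has a rational and possibly fractional growth exponent. Lemma 7 is an instance of their phenomenon, which we prove only to be self-contained.

We also use regions [1], digitization [10], a contraction of runs in the style of [7], and the technique of parking copies of processes at first and last visits, known from untimed disjunctive systems [6, 9].

**Outline.** Section 2 defines the model and the width. Section 3 proves the general bounds, and Section 4 treats automata without strict constraints. Section 5 gives the matching constructions, and Section 6 concludes.

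## 2 Preliminaries

**Guarded Timed Automaton (gTA).** A *clock constraint* is a conjunction of atoms $x\sim d$ and $x\sim y+d$, where $x,y$ are clocks, $d\in\mathbb N$ and ${\sim}\in\{<,\le,=,\ge,>\}$. Atoms of the second form are *diagonal*.

A *gTA* $A$ has a finite set $Q$ of locations, an initial location $\hat q$, a set of $k\ge1$ clocks, a clock constraint for each location (its *invariant*), and finitely many transitions. A transition has a source, a target, a clock constraint, a set of clocks to reset, and optionally a *location guard* $\gamma\in Q$. We call $A$ *closed* if it uses neither $<$ nor $>$. Dropping the location guards gives an ordinary timed automaton $\mathit{UG}(A)$.

**Network of TAs.** The network $A^n$ has $n$ processes, which start in $\hat q$ with all clocks zero. A delay advances all clocks and must respect all invariants. In a discrete step, one process takes a transition as in $\mathit{UG}(A)$. If that transition has location guard $\gamma$, another process must be in $\gamma$.

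A *computation* is a sequence of delays and discrete steps from the initial configuration. Its *duration* is the sum of its delays. A location is *visited at time $t$* if it is occupied in some configuration at that time.

**Flooding Width.** Fix $A$, a location $q$ and a starting time $s\in\mathbb N$. For an integer $T>s$, a computation *floods $q$ until $T$* if it has duration $T$ and, for every $t\in[s,T)$, location $q$ is occupied after all discrete steps at time $t$. We may assume that it has no discrete step at time $T$.

The *width* $w(T)$ is the least $n$ for which $A^n$ has such a computation, or $\infty$ if there is none. The function $w$ is non-decreasing. We call $q$ *floodable* if $w(T)<\infty$ for all $T$. Constants in asymptotic statements may depend on $A$, $q$ and $s$.

**Slots, Phases and Warps.** A time $i+\varphi$ with $i\in\mathbb N$ and $\varphi\in[0,1)$ has *slot* $i$ and *phase* $\varphi$. A *warp* is an increasing bijection $\eta$ of $[0,1)$. It acts on times by $i+\varphi\mapsto i+\eta(\varphi)$. Every strictly increasing map between finite subsets of $(0,1)$ extends to a warp.

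Count time $0$ as a reset of all clocks. Then each atom compares an integer with the difference of two times, each of which is the current time or the latest reset time of a clock. Warps preserve these comparisons, so they map computations to computations.

## 3 General Bounds on the Width

### 3.1 Supported Families of Runs

We want to recombine processes freely. To this end, we divide each instant into a fixed number of rounds and record what a process needs and offers in each round.

Let $r=2|Q|+1$. An *event* consists of a time, a Boolean *flag*, and $2r$ possibly empty sequences of transitions $\theta_1,\dots,\theta_{2r}$. A *run* is a finite sequence of events at strictly increasing times in $[0,T)$ such that:

- there is an event at every integer time in $[0,T)$;
- taking the transitions at the given times and then waiting until $T$ is a computation of $\mathit{UG}(A)$;
- the process is in $q$ after each flagged event.

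The set of *signals* is $\Sigma=(Q\times\{1,\dots,2r\})\cup\{\mathsf{keep}\}$. An event *needs* $(\gamma,j)$ if a transition of $\theta_j$ has location guard $\gamma$. It *offers* $(\gamma,j)$ if $\theta_j$ is empty and the process is in $\gamma$ at that point. It offers $\mathsf{keep}$ if it is flagged. It needs $\mathsf{keep}$ if its time is $s$ or the preceding event is flagged.

A finite nonempty family of runs is *supported* if every signal needed at some time is offered at that time by a run of the family. Let $w^*(T)$ be the least size of a supported family, or $\infty$ if there is none.

**Lemma 1.** $w(T)\le w^*(T)\le(r+1)\,w(T)$.

*Proof.* Given a supported family, use one process per run. At each event time, execute all the sequences $\theta_1$, then all the sequences $\theta_2$, and so on. A process that offers $(\gamma,j)$ rests in $\gamma$ throughout round $j$, so all location guards are satisfied by other processes.

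The signal $\mathsf{keep}$ is offered at time $s$. A process that offers it stays in $q$ until $T$ or until its next event, where $\mathsf{keep}$ is needed and hence offered again. As there are finitely many events, $q$ is flooded until $T$.

Conversely, let $\pi$ be a computation of $A^n$ that floods $q$ until $T$, and take copies $0,\dots,r$ of the whole network. Every process gets an event at each time $t<T$ that is an integer or at which $\pi$ has a discrete step. The event is flagged if $t\ge s$ and the process is in $q$ after it. Thus $\mathsf{keep}$ is offered whenever it is needed.

Let $c_0,\dots,c_\ell$ be the configurations of $\pi$ at time $t$. Choose indices $0=i_0\le\dots\le i_r=\ell$ that include the first and the last index at which each visited location is occupied. For $1\le j\le r$, the steps from $c_{i_{j-1}}$ to $c_{i_j}$ are executed by copies $j,\dots,r$ in round $j$, and by copies $0,\dots,j-1$ in round $r+j$.

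Suppose that one of these steps has location guard $\gamma$. Then $\gamma$ is occupied both before and after the step. So its first index is $i_a$ for some $a<j$, and its last index is $i_b$ for some $b\ge j$. Copy $a$ rests in $c_{i_a}$ during round $j$, and copy $b$ rests in $c_{i_b}$ during round $r+j$. Both needs are therefore met. ∎

A run may have arbitrarily many events in a slot. If we care about only one of its offers, most of them can be removed.

**Lemma 2 (Thinning).** Let $K=(2k+2)\big(1+2|Q|(k+1)^k\big)$. Given a run and one of its events $e$, we can delete events other than $e$ to obtain a run with at most $K$ events per slot. Each remaining event keeps its needs and offers.

*Proof.* In slot $i$, mark the time $i$, and mark the time of $e$ if it lies in this slot. For each clock, also mark its last reset in the slot and the time with the same phase as its last reset before the slot, where these exist. There are at most $2k+2$ marks, and the rest of the slot consists of at most $2k+2$ open intervals.

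Let $J$ be one of these intervals. The *type* of an event in $J$ consists of its flag, the location after it, the set $X$ of clocks reset in $J$ up to and including this event, and the order (with ties) of their latest reset times. There are at most $2|Q|(k+1)^k$ types. If two events at times $t<t'$ in $J$ have the same type, delete all events in $(t,t']$. We check that the result is a run.

In the new run no atom changes its truth value within $(t,t']$, because $J$ contains no mark. The invariant held just after $t$, so it holds up to $t'$.

Now consider a moment of the slot after $t'$. A clock has the same latest reset time in both runs, unless it belongs to $X$ and has not been reset since $t'$. In both runs, the latest resets of these exceptional clocks lie in $J$, are at most $t'$, and have the same mutual order. So they also have the same order relative to the current time and to the other latest resets in the slot. Their differences to latest resets before the slot lie between the same consecutive integers, again because $J$ contains no mark. Hence all atoms agree in the two runs. From time $i+1$ on, even the clock values agree, since the last resets in the slot were retained.

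The events at $t$ and $t'$ have the same flag and end in the same location, so the needs and offers of the remaining events are unchanged. The marks are unchanged too. We repeat the deletion until no type occurs twice in any interval. ∎

### 3.2 A Cubic Bound

Adding a helper for each unmet need may never terminate, since a helper has needs of its own, both before and after its offer. Instead, we fix in advance a finite grid of phases and promise certain offers on it. We then show that every promise can be kept by a run that needs only promised signals.

**Theorem 1.** There is a constant $c$, depending only on $|Q|$ and $k$, such that $w(T)<\infty$ implies $w(T)\le cT^3$.

*Proof.* Let $F$ be a supported family. An *item* is a pair $P=(\sigma,i)$ of a signal and a slot $i<T$, so there are $m=|\Sigma|T$ items. To need or offer $P$ at phase $\varphi$ means to need or offer $\sigma$ at time $i+\varphi$.

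Let $U$ be the set of items that $F$ offers at some nonzero phase. For $P\in U$, let $a(P)$ and $b(P)$ be the least and the greatest such phase. List the values of $a$ as $a_1<\dots<a_\mu$ and those of $b$ as $b_1<\dots<b_\nu$. Put $a_0=0$ and $b_{\nu+1}=1$.

*The grid.* Choose *blocks* of $N=KT$ phases each in $(0,1)$, placed in the order
$$L_0<L_1<\dots<L_\mu<R_1<\dots<R_\nu<R_{\nu+1}.$$
An item $P$ is *promised*

- at phase $0$, if $F$ offers it at phase $0$;
- at every phase of $L_j$, if $P\in U$ and $a(P)\le a_j$;
- at every phase of $R_j$, if $P\in U$ and $b(P)\ge b_j$.

In particular, all of $U$ is promised on $L_\mu$ and on $R_1$. The number of promises is at most
$$m\big(1+(2m+2)N\big).\tag{1}$$
There is at least one promise, namely $(\mathsf{keep},s)$ at phase $0$.

*Keeping a promise.* For each promise we build a run that keeps it and needs only what is promised. We always thin a run of $F$, leaving at most $N$ events, and then warp it. Needs at phase $0$ do not move and are promised. Before the warp, any need for an item $P'$ at a phase $\varphi\ne0$ satisfies
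$$P'\in U\quad\text{and}\quad a(P')\le\varphi\le b(P'),\tag{2}$$
because $F$ is supported.

**Case 1:** $P$ is promised at phase $0$. Thin a run that offers $P$ there, retaining this offer, and warp all its nonzero event phases into $R_1$. By (2), its needs are promised.

**Case 2:** $P$ is promised at $g\in L_j$. Then $a(P)=a_i$ for some $i\le j$. Thin a run that offers $P$ at phase $a_i$, retaining this offer. Warp its nonzero event phases as follows:

- those in $[a_h,a_{h+1})$ go into $L_h$, for each $h<i$;
- the phase $a_i$ goes to $g$;
- those above $a_i$ go into $R_1$.

This can be done in an order-preserving way, and the new run offers $P$ at $g$.

Consider a need for $P'$ at an old phase $\varphi\neq0$. If $\varphi\in[a_h,a_{h+1})$ with $h<i$, then (2) gives $a(P')\le a_h$, so $P'$ is promised on $L_h$. If $\varphi=a_i$, then $a(P')\le a_j$, so $P'$ is promised at $g$. Otherwise the need lands in $R_1$, where all of $U$ is promised.

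**Case 3:** $P$ is promised at $g\in R_j$. Then $b(P)=b_i$ for some $i\ge j$, and we argue symmetrically with a run that offers $P$ at $b_i$. Nonzero phases below $b_i$ go into $L_\mu$, the phase $b_i$ goes to $g$, and phases in $(b_{h-1},b_h]$ go into $R_h$ for $h>i$.

One run per promise gives a supported family. By (1) it has size $O(T^3)$, and Lemma 1 completes the proof. ∎

The same construction can preserve the exact behavior of a chosen process.

**Corollary 1.** Let a computation of $A^n$ have integer duration $T\ge1$ and no discrete step at time $T$, and let process 1 take $\ell$ transitions in it. Then some network of size $O(T^3+\ell T)$ has a computation of duration $T$ in which process 1 takes the same transitions at the same times.

*Proof.* Omit the flags and the signal $\mathsf{keep}$ throughout. The proof of Lemma 1 turns the computation into a supported family $F$. Take a run of process 1 in $F$ and delete its empty events at non-integer times, which leaves at most $\ell$ nonzero phases.

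Carry out the construction above with $\ell$ additional phases in $R_1$. This adds at most $m\ell$ promises. Warp the chosen run into $R_1$ and add it to the resulting family, which stays supported. Finally, apply the inverse of this warp to all runs. ∎

### 3.3 A Quadratic Bound for One Clock

With one clock, a process forgets its past phases at every reset. This lets us use blocks of constant size.

**Theorem 2.** If $k=1$, there is a constant $c$, depending only on $|Q|$, such that $w(T)<\infty$ implies $w(T)\le cT^2$.

*Proof.* Cut each run after every event that resets the clock. A cut has a time and a *state* $z$, consisting of the current location and the flag of that event. We call the parts *pieces*.

More generally, a piece starts at the initial configuration, or at a cut with clock value $0$. It obeys the conditions on runs over its time span. It ends with its first resetting event, or at $T$ if it has none.

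Introduce new signals $\mathsf{arr}_z$ and $\mathsf{dep}_z$. At the time of a cut with state $z$, the piece ending there offers $\mathsf{arr}_z$ and needs $\mathsf{dep}_z$. The piece starting there offers $\mathsf{dep}_z$ and needs $\mathsf{arr}_z$. The pieces of a supported family $F$ of runs then form a supported family of pieces.

Conversely, in a finite supported family of pieces, every piece can be extended backward and forward by pieces of the family. Cut times change strictly monotonically, so the extension ends with a run. Choosing one such run per piece gives a supported family of runs. It therefore suffices to find a supported family of $O(T^2)$ pieces.

Define the items, the grid and the promises as in Theorem 1, for the enlarged set of signals, but with block size $N=2K+1$. For a given promise, select the same offer in $F$ as in Cases 1–3. Thin its run, retaining the event at the time of the offer, and take the piece that makes this offer. Each cut of the thinned run is a cut of the original run with the same state. So (2) holds for this piece, and its needs at phase $0$ are promised.

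Let $t_0$ be the starting time of the piece and $\varphi_0$ its phase. Until the final reset, the clock has value $t-t_0$ at time $t$. Comparisons of this value with integers depend only on the slot of $t$ and on the order between its phase and $\varphi_0$. Hence we may apply a different warp in each slot, provided that all these warps agree on $\varphi_0$.

Cases 1–3 prescribe a target for every phase: $0$, $g$, or a block. Send $\varphi_0$ to its target, choosing the middle element if the target is a block. Each slot has at most $K$ events, so in each slot we can send the event phases to their targets while preserving their order, including their order relative to $\varphi_0$.

As before, the new piece keeps the promise and needs only what is promised. Since $N$ is now constant, (1) is $O(T^2)$. ∎

### 3.4 A Gap above Bounded Width

The lower bounds follow by counting regions. Section 5 shows that they cannot be improved.

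**Theorem 3.** Let $q$ be floodable. If $w$ is unbounded, then $w(T)=\Omega(\log T/\log\log T)$. If moreover $k=1$, then $w(T)=\Omega(\log T)$.

*Proof.* Let $M$ be the largest constant of $A$. Call two configurations of $A^n$ equivalent if they agree on:

- the location of each process;
- the truth values, in each process, of all atoms with constants at most $M$;
- the order of $0$ and the fractional parts of all $nk$ clocks.

This refines region equivalence [1]. There are at most $c^n(nk+1)^{nk}$ classes, for a constant $c$. If $k=1$, there are at most $(2c)^n$ classes up to renaming of processes: list the processes by fractional part, and record for each whether its fractional part exceeds the previous one (or $0$, for the first).

Let $n=w(T)$, and consider a computation of $A^n$ that floods $q$ until $T$. Look at its configurations at times $s,s+1,\dots,T$, before any discrete step at these times.

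Suppose that those at times $i<j$ are equivalent up to renaming. Some warp maps the phases of the latest resets in the first to those in the second. Renaming, warping and shifting by $j-i$ turns the segment between them into a continuation from time $j$. This continuation keeps $q$ occupied and again ends in an equivalent configuration. By repeating it, $n$ processes flood $q$ forever, so $w$ is bounded.

If $w$ is unbounded, the number of classes up to renaming is therefore at least $T-s+1$. Both bounds follow. ∎

## 4 Classification for Closed gTAs

In this section $A$ is closed. We first reduce the width to a covering problem in a finite graph.

**Digitization.** In a computation that floods $q$ until $T$, round all time stamps down. This preserves non-strict comparisons of differences with integers [10]. Invariants are convex and still hold at both ends of each stay. After the steps at an integer time $i$, the occupied locations are those previously occupied just before $i+1$, so $q$ is still flooded. Hence Lemma 1 also holds when events are restricted to integer times.

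Before its event at time $i$, describe a process by its location, the truth values of all atoms with constants up to the largest one in $A$, its last flag, and $\min(i,s+1)$. These *states* form a finite set $S$ with an initial state $\hat s$. They determine which events are possible and what their effects are. An *edge* describes an event followed by a unit delay, and is labeled with the needs and offers of the event. The resulting graph is finite and computable.

**Bundles.** A *bundle* is a nonempty set of paths of the same length such that, for each $i$, the $i$-th edges together offer every signal that they need. It leads *from* the set of its first states *to* the set of its last states. Up to a constant factor, $w(T)$ is the least size of a bundle of length $T$ from $\{\hat s\}$.

The union of two bundles of equal length is a bundle. If $B$ leads from $V$ to $V'$ and $B'$ from $V'$ to $V''$, then all possible concatenations form a bundle $BB'$ from $V$ to $V''$. Any subset of a product that uses every path of every factor is also a bundle between the same sets.

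**Towers.** A set $V\subseteq S$ is *reachable* if some bundle, possibly of length $0$, leads from $\{\hat s\}$ to $V$. A *loop at $V$* is a bundle $B$ of positive length from $V$ to $V$. Let $\langle B\rangle\subseteq V\times V$ consist of the endpoint pairs of its paths, and let $E(B)$ be the equivalence relation on $V$ generated by $\langle B\rangle$.

A *tower of height $h$* is a sequence of loops $B_1,\dots,B_h$ at a reachable set $V$ such that
$$E(B_{j+1})\subseteq\langle B_j\rangle\qquad(1\le j<h).$$
Intuitively, one pass through $B_j$ can undo any number of passes through $B_{j+1}$.

**Lemma 3.** If there is a tower of height $h\ge1$, then $w(T)=O(T^{1/h})$. If $h>|S|$, then $w$ is bounded.

*Proof.* Fix $n\ge1$. For $j=h,\dots,1$, we construct a loop $W_j$ at $V$ that has length at least $n^{h-j+1}$, has at most $n(|B_j|+\dots+|B_h|)$ paths, and satisfies $\langle W_j\rangle\subseteq E(B_j)$.

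To obtain $W_h$, consider the product $B_h^n$. For each of its $n$ factors and each path of that factor, select one path of the product that uses it there.

For $j<h$, consider the product $(W_{j+1}B_j)^n$. Cover its $n$ factors $B_j$ in the same way, with at most $n|B_j|$ paths. For each $p\in W_{j+1}$, the tower condition gives a path $p'\in B_j$ from the end of $p$ back to its start. Select $(pp')^n$ as well. The selected paths use every path of every factor, so they form a loop $W_j$ of the required length and size. Moreover, $\langle W_j\rangle\subseteq E(B_j)$, because $\langle W_{j+1}\rangle\subseteq\langle B_j\rangle$.

Let $B_0$ be a fixed bundle from $\{\hat s\}$ to $V$. Both factors of $B_0W_1$ can be covered by $|B_0|+|W_1|=O(n)$ paths. Taking $n=\lceil T^{1/h}\rceil$ proves the first claim.

If $h>|S|$, then two consecutive members of the chain $E(B_1)\supseteq\dots\supseteq E(B_h)$ coincide, say $E(B_j)=E(B_{j+1})$. Then $\langle B_j\rangle=E(B_j)$ is symmetric, so each $p\in B_j$ has a return path $p'\in B_j$. For every $n$, the paths $(pp')^n$ and $(p'p)^n$ form a loop of size at most $2|B_j|$. Prefixing $B_0$ as before shows that $w$ is bounded. ∎

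**Lemma 4.** Let $h\ge0$. If there is no tower of height $h+1$, then every bundle from $\{\hat s\}$ with $n$ paths has length less than $2^{|S|}(n|S|)^h$.

*Proof.* Suppose that a bundle is at least this long. Then some set $V$ is its set of current states at more than $(n|S|)^h$ positions. This set is reachable, and consecutive such positions delimit a sequence $X_1$ of loops at $V$ with $|X_1|+1>(n|S|)^h$.

For a sequence $X$ of consecutive loops, define a weighted graph $G_X$ on $V$. It has an arc from $v$ to $v'$ of weight $\ell$ whenever a loop of $X$ contains a path of length $\ell$ from $v$ to $v'$.

Each of our $n$ paths induces a walk in $G_X$, which changes its strongly connected component at most $|S|-1$ times. Remove the at most $n(|S|-1)$ loops in which such a change occurs. What remains contains a consecutive subsequence $X'$ with
$$|X'|+1\ge\frac{|X|+1}{n|S|},$$
and every arc of $G_{X'}$ lies within a component of $G_X$. Iterating gives nonempty sequences $X_1\supseteq\dots\supseteq X_{h+1}$.

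Let $L$ be a common multiple of the lengths of all loops in $X_1$. Let $B_j$ be the union of all products of loops from $X_j$, in any order and with repetitions, that have total length $L$. Then $B_j$ is a loop at $V$, and $(v,v')\in\langle B_j\rangle$ iff $G_{X_j}$ has a walk of weight $L$ from $v$ to $v'$.

Fix $j\le h$. Every vertex has an outgoing arc in $G_{X_{j+1}}$, so every component $D$ of $G_{X_j}$ contains a cycle. Let $p_D$ be the greatest common divisor of the weights of its cycles. By the standard periodicity property of strongly connected graphs, all walks between two given vertices of $D$ have the same weight modulo $p_D$, and all sufficiently large weights in that residue class occur. Write $v\approx_j v'$ if $v$ and $v'$ lie in the same component and this residue is $0$. This is an equivalence relation on $V$.

Now choose $L$ large enough and divisible by all $p_D$, for all $j\le h$. Then ${\approx_j}\subseteq\langle B_j\rangle$. A pair in $\langle B_{j+1}\rangle$ is joined by a walk of weight $L$ within a component of $G_{X_j}$, so it belongs to $\approx_j$. Hence $E(B_{j+1})\subseteq\langle B_j\rangle$, and we have a tower of height $h+1$. ∎

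**Theorem 4.** If $A$ is closed, then exactly one of the following holds:

1. $q$ is not floodable;
2. $w$ is bounded;
3. $w(T)=\Theta(T^{1/h})$ for an integer $h\ge1$.

The case and the integer $h$ are computable from $A$, $q$ and $s$.

*Proof.* If there is no tower of height $1$, Lemma 4 gives case 1. If there is a tower of height $|S|+1$, Lemma 3 gives case 2. Otherwise the two lemmas give case 3, where $h$ is the maximal height.

To compute this height, it suffices to know the endpoint relations of the bundles from each set $V$. For length $0$, the relation is the identity on $V$. Appending one step changes a relation $\varrho$ into $\{(v,\mathrm{target}(e)):(v,e)\in Z\}$. Here $Z$ is any set of state–edge pairs such that $\{(v,\mathrm{source}(e)):(v,e)\in Z\}=\varrho$ and the edges in $Z$ offer all that they need. A finite search thus finds all reachable sets and all relations $\langle B\rangle$ of loops. ∎

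## 5 Networks with Prescribed Width

### 5.1 Building Blocks

All automata in this section share a frame, and we take $s=0$. We write $[\gamma]$ for a location guard and $x\leftarrow0$ for a reset.

- The initial location has invariant $x\le0$ and an unguarded transition to each designated *entry* location.
- Every location has an unguarded transition to a sink. Thus no configuration has a timelock.
- Some locations are *pulses*. They have invariant $x\le0$, and all transitions into them reset $x$.
- The location $q$ is an entry with invariant $x\le3$. Certain pulses are *outputs*, and $q$ has a self-loop labeled $[\mathsf{out}],\,x\leftarrow0$ for each output $\mathsf{out}$.

There are no other invariants and no other transitions into $q$. Therefore $q$ can be flooded until $T$, at the cost of one process, exactly if the times at which outputs are visited cut $[0,T]$ into intervals of length at most $3$. For $T>3$, this requires an output at some time $t\ge T-3$.

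In the computations that we describe, a process leaves a pulse only after all tests of that pulse at the same instant.

**Metronome.** It has an entry $\mathsf{wait}$ and a pulse $\mathsf{tick}$, with transitions
$$\mathsf{wait}\xrightarrow{x=1,\ x\leftarrow0}\mathsf{tick}\longrightarrow\mathsf{wait}.$$
The location $\mathsf{tick}$ is visited only at positive integer times, and one process can visit it at all of them.

**Beacons.** They have an entry $\mathsf{idle}$ and a pulse $\mathsf{fire}$, with transitions
$$\mathsf{idle}\xrightarrow{0<x<1,\ x\leftarrow0}\mathsf{fire},\qquad \mathsf{hold}\xrightarrow{x=1,\ x\leftarrow0}\mathsf{fire}.$$
*Reusable* beacons also have $\mathsf{fire}\to\mathsf{hold}$. *Disposable* beacons instead have $\mathsf{idle}\xrightarrow{[\mathsf{fire}],\ x\leftarrow0}\mathsf{hold}$.

**Lemma 5.** The location $\mathsf{fire}$ is visited only at nonzero phases. Visiting it at $\nu$ different phases, each in a slot $\ge i$, takes at least $\nu$ reusable or $\nu(i+1)$ disposable beacons. Conversely, $\nu$ reusable or $\nu T$ disposable beacons can visit it at any $\nu$ given nonzero phases in all slots before $T$.

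*Proof.* A visit before time $1$ has nonzero phase, and a visit at a time $t\ge1$ requires one at time $t-1$. A reusable beacon always fires at the same phase, and a disposable one fires at most once. This gives the lower bounds. For the converse, use one reusable beacon per phase, or one disposable beacon per phase and slot. ∎

We will repeatedly use the following observation.

> **(D)** Suppose that a clock is reset at a nonzero phase and that, before its next reset, the process tests $\mathsf{tick}$ and then tests that the clock is below $1$. Then the latter test occurs in the next slot, at a strictly smaller phase.

### 5.2 The Largest Widths

**Theorem 5.** There is a one-clock gTA with $w(T)=\Theta(T^2)$, and a two-clock gTA with $w(T)=\Theta(T^3)$.

*Proof.* Both automata contain the metronome, disposable beacons, an entry $\mathsf{new}$ and an output $\mathsf{out}$.

**One clock.** We formalize the motivating example by adding
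$$\mathsf{new}\xrightarrow{0<x<1,\ x\leftarrow0}\mathsf{out}\longrightarrow a\xrightarrow{[\mathsf{tick}]}b\xrightarrow{x<1,\ [\mathsf{fire}],\ x\leftarrow0}\mathsf{out}.$$
By (D), a process that outputs in slot $i$ has done so in all slots $0,\dots,i$, at strictly decreasing phases. From slot $1$ on, each of these outputs coincides with a visit to $\mathsf{fire}$. Taking $i\ge T-3$ gives $\Omega(T)$ phases of $\mathsf{fire}$ in slots $\ge i/2$, so $w(T)=\Omega(T^2)$ by Lemma 5. Conversely, one such process and beacons for $T$ phases produce an output in every slot.

**Two clocks.** Add instead the transitions
$$\mathsf{new}\xrightarrow{0<x<1,\ x\leftarrow0}\mathsf{out},\qquad \mathsf{new}\xrightarrow{0<x<1,\ x\leftarrow0,\ y\leftarrow0}a,$$
$$a\xrightarrow{[\mathsf{tick}]}b\xrightarrow{x<1,\ [\mathsf{fire}],\ x\leftarrow0}a,$$
$$a\xrightarrow{y=0,\ [\mathsf{out}]}a'\xrightarrow{[\mathsf{tick}]}b'\xrightarrow{x<1,\ [\mathsf{fire}],\ x\leftarrow0}\mathsf{out},$$
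and self-loops labeled $y=1,\ y\leftarrow0$ on $a$ and $b$.

Consider a process that outputs in a slot $j\ge1$. By (D), it has reset $x$ once in each slot $0,\dots,j$, at phases $\varphi_0>\dots>\varphi_j$. The location $\mathsf{fire}$ was visited at the times $1+\varphi_1,\dots,j+\varphi_j$. The clock $y$ is reset only at phase $\varphi_0$, so the process entered $a'$ at time $j-1+\varphi_0$. Another process must have output at that time, and all the reset phases of that process are at least $\varphi_0$.

An output in a slot $i\ge T-3$ thus yields one process for each $j=i,\dots,1$, and their sets $\{\varphi_1,\dots,\varphi_j\}$ are pairwise disjoint. Each $j\ge i/2$ contributes $\Omega(T)$ phases in slots $\ge i/4$. Lemma 5 gives $w(T)=\Omega(T^3)$.

Conversely, let one process output in slot $0$. For each $j=1,\dots,T-1$, choose a decreasing sequence $\varphi_0>\dots>\varphi_j>0$ that starts at the phase of the output in slot $j-1$, and let one process follow it. This produces an output in every slot. It uses $O(T^2)$ phases and hence $O(T^3)$ beacons. ∎

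In the last computation, the process in $q$ takes $O(T)$ transitions. So the term $T^3$ in Corollary 1 is also optimal.

### 5.3 The Smallest Unbounded Widths

Here the processes form a counter, in which a more significant digit recharges the less significant ones.

**Lemma 6.** In a computation that floods $q$ until $T$, let the processes that visit outputs be divided into groups $1,\dots,h$. Suppose that each group $j$ outputs at no more than $b$ times in any time interval in which groups $1,\dots,j-1$ do not output. Then $T\le3(b+1)^h$.

*Proof.* Let $\kappa_j$ count the times at which one of the first $j$ groups outputs, with $\kappa_0=0$. Then $\kappa_j\le\kappa_{j-1}+b(\kappa_{j-1}+1)$, so $\kappa_h+1\le(b+1)^h$. Flooding requires $T\le3(\kappa_h+1)$. ∎

**Theorem 6.** The following widths occur:

1. $\Theta(T^{1/h})$ for every integer $h\ge1$, with a closed one-clock gTA;
2. $\Theta(\log T)$, with one clock;
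3. $\Theta(\log T/\log\log T)$, with two clocks.

*Proof.* Let $n$ denote the size of the network.

**Part 1.** For each level $j=1,\dots,h$, take an entry $\mathsf{full}_j$, an output $\mathsf{out}_j$, and transitions
$$\mathsf{full}_j\xrightarrow{x\leftarrow0}\mathsf{out}_j\longrightarrow\mathsf{empty}_j\xrightarrow{[\mathsf{out}_i]}\mathsf{full}_j,$$
with one copy of the last transition for each $i<j$. Lemma 6, applied to the levels with $b=n$, gives $T\le3(n+1)^h$.

Conversely, put $m$ processes on each level. In each slot, a full process of the largest possible level outputs, and all processes of larger levels refill. This counts down in base $m+1$ and lasts $(m+1)^h-1$ slots.

**Part 2.** Take the metronome, and *tokens* with entry $\mathsf{new}$, output $\mathsf{out}$, and transitions
$$\mathsf{new}\xrightarrow{0<x<1,\ x\leftarrow0}\mathsf{full}\xrightarrow{x=1,\ x\leftarrow0}\mathsf{out}\longrightarrow\mathsf{empty}\xrightarrow{[\mathsf{tick}]}\mathsf{armed}\xrightarrow{x<1,\ [\mathsf{out}]}\mathsf{full}.$$
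Add self-loops labeled $x=1,\ x\leftarrow0$ on $\mathsf{full}$ and $\mathsf{empty}$.

Each token resets its clock and outputs at one fixed nonzero phase. By (D), it refills only when a token of smaller phase outputs. Order the tokens by non-decreasing phase and make each one a group. Lemma 6 with $b=1$ gives $T\le3\cdot2^n$.

Conversely, take $m$ tokens with distinct phases. In each slot from $1$ on, the full token of largest phase outputs. All tokens of larger phase move to $\mathsf{armed}$ at the start of that slot and refill at this output. This binary counter lasts $2^m-1$ slots.

**Part 3.** Take the metronome, reusable beacons, and tokens with entry $\mathsf{new}$, output $\mathsf{out}$, and transitions
$$\mathsf{new}\xrightarrow{0<x<1,\ x\leftarrow0}\mathsf{load}\xrightarrow{[\mathsf{fire}],\ y\leftarrow0}a\xrightarrow{[\mathsf{tick}]}\mathsf{armed}\xrightarrow{x<1,\ [\mathsf{out}]}\mathsf{load},$$
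$$a\xrightarrow{[\mathsf{tick}]}a'\xrightarrow{y<1,\ [\mathsf{fire}],\ y\leftarrow0}a''\xrightarrow{x=1,\ x\leftarrow0}\mathsf{out}\longrightarrow a.$$
Add self-loops $x=1,\ x\leftarrow0$ on $\mathsf{load},a,a',a''$, and self-loops $y=1,\ y\leftarrow0$ on $a,a''$.

As before, $x$ gives each token a fixed phase, and a token returns to $\mathsf{load}$ only when one of smaller phase outputs. Call the phase of the latest reset of $y$ the token's *digit*. After loading, the digit is one of at most $n$ beacon phases. By (D), each output is preceded by a strict decrease of the digit, so a token outputs at most $n$ times per loading. Lemma 6 with $b=n$ gives $T\le3(n+1)^n$.

Conversely, take $m$ distinct beacon phases in $(0,\frac12)$ and $m$ distinct token phases in $(\frac12,1)$. All tokens load the largest digit in slot $1$. From then on, each counting step takes two slots.

- In the first slot, the token of largest phase whose digit is not minimal lowers it to the next beacon phase and outputs. All tokens of larger phase arm at the start of the slot and move to $\mathsf{load}$ at this output.
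- In the second slot, these tokens load the largest digit.

This counter in base $m$ produces $m^m-1$ outputs, in slots $2,4,6,\dots$, and the network has $2m+2$ processes. ∎

### 5.4 All Rational Exponents

An *order constraint* $\Phi(u,u')$ is a Boolean combination of comparisons between the components of two tuples of the same size. A *$\Phi$-sequence* is a sequence of tuples over $(0,1)$ in which each two consecutive tuples satisfy $\Phi$. The fractional exponents in the next lemma go back to [8].

**Lemma 7.** For every rational $\alpha\in(0,1]$, there is an order constraint $\Phi$ such that the least number of distinct values in a $\Phi$-sequence of length $\ell$ is $\Theta(\ell^\alpha)$.

*Proof.* Write $\alpha=p/d$. Let $I_1,\dots,I_d$ be the cyclic shifts of $\{1,\dots,p\}$ in $\{1,\dots,d\}$. Each *level* $h\in\{1,\dots,d\}$ belongs to $I_c$ for exactly $p$ indices $c$.

A tuple lists the endpoints of closed intervals $J_{c,h}$, for $1\le c,h\le d$. The constraint $\Phi$ requires $J_{c,1}\supseteq\dots\supseteq J_{c,d}\ne\emptyset$ for all $c$, in both tuples. It also requires a level $h$ such that:

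- $J'_{c,g}=J_{c,g}$ for all $c$ and all $g<h$;
- $J'_{c,h}$ lies strictly to the right of $J_{c,h}$ whenever $h\in I_c$.

*Lower bound.* Assign one such level to each step of a $\Phi$-sequence. For a consecutive part $\sigma$, let $n_c(\sigma)$ count the distinct left endpoints of $J_{c,d}$ in $\sigma$. We show that
$$|\sigma|\le\prod_c n_c(\sigma)^{1/p}$$
whenever all steps of $\sigma$ have level at least $h$, by downward induction on $h$. For $h=d+1$, the part is a single tuple.

Otherwise, split $\sigma$ at its steps of level $h$ into parts $\sigma_i$. The interval $J_{c,h}$ is constant on each part. If $h\in I_c$, these intervals are pairwise disjoint, so $\sum_i n_c(\sigma_i)\le n_c(\sigma)$. The induction hypothesis and Hölder's inequality for $p$ factors give
$$|\sigma|\le\prod_{c:\,h\notin I_c}n_c(\sigma)^{1/p}\;\sum_i\prod_{c:\,h\in I_c}n_c(\sigma_i)^{1/p}\le\prod_c n_c(\sigma)^{1/p}.$$
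Hence a sequence with $\nu$ values has length at most $\nu^{d/p}$.

*Upper bound.* Embed $\{1,\dots,m\}^p$, ordered lexicographically, into $(0,1)$. Enumerate the vectors $a\in\{1,\dots,m\}^d$ lexicographically. For each $a$, let $J_{c,h}$ be the smallest interval containing the projections to $I_c$ of all vectors that agree with $a$ on the first $h$ coordinates. Projections keep the coordinates in increasing order of index.

Each step satisfies $\Phi$, with $h$ the first coordinate that changes. The sequence has length $m^d$ and uses at most $m^p$ values. Its prefixes give the bound for all lengths. ∎

**Theorem 7.** For every rational $\beta\in(0,3]$, there is a gTA, with diagonal constraints and a number of clocks depending on $\beta$, such that $w(T)=\Theta(T^\beta)$.

*Proof.* Write $\beta$ as $\alpha$, $1+\alpha$ or $2+\alpha$ with $\alpha\in(0,1]$, and take $\Phi$ from Lemma 7.

A *reader* has two banks of clocks, each with one clock per tuple component, and a clock $x$ that it resets at each integer time. In slot $i$, it resets each clock of bank $i\bmod2$ exactly once, under the guards $x<1$ and $[\mathsf{fire}]$. Its location records the bank, the clocks already reset, and whether $i=0$. The phases of these resets form a tuple $u^i$.

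For $i\ge1$, the two banks hold the values $1-u^i$ and $2-u^{i-1}$ at time $i+1$. The reader continues only if $\Phi(u^{i-1},u^i)$ holds. It checks this with diagonal constraints, using one transition for each disjunct of a disjunctive normal form.

**Exponents $\alpha$ and $1+\alpha$.** Let the reader pass through an output after each successful check, with one output location per bank. Flooding until $T$ then requires a $\Phi$-sequence of length at least $T-3$, and one of length $T$ suffices.

The second half of such a sequence is itself a $\Phi$-sequence, so it uses $\Omega(T^\alpha)$ phases of $\mathsf{fire}$ in slots $\Omega(T)$. By Lemmas 5 and 7, the width is $\Theta(T^\alpha)$ with reusable beacons and $\Theta(T^{1+\alpha})$ with disposable ones.

**Exponent $2+\alpha$.** Use disposable beacons. Add two components $\mathit{lo}$ and $\mathit{hi}$, and let $\Phi$ require that they stay constant and strictly enclose all other components. There is now a single output $\mathsf{out}$, which can be entered in two ways.

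- A process in a separate entry location can enter it at any time in $(2,3)$.
- After a successful check at a time $i\ge2$, a reader may stop reading. It must then test $[\mathsf{out}]$ at time $i+\mathit{hi}$, after which it may enter $\mathsf{out}$ at time $i+1+\mathit{lo}$. At these two times, the corresponding clocks of its last bank equal $1$ and $2$, respectively.

An output in a slot $\ge T-3$ therefore requires a chain of readers, one for each $i=2,\dots,T-4$, in which the value $\mathit{hi}$ of each reader is the value $\mathit{lo}$ of its predecessor. Their intervals $(\mathit{lo},\mathit{hi})$ are pairwise disjoint.

Reader $i$ has read a $\Phi$-sequence of length $i$ within its interval. If $i\ge T/2$, the second half of this sequence contributes $\Omega(T^\alpha)$ phases in slots $\Omega(T)$. This gives $\Omega(T^{1+\alpha})$ such phases in total, so $w(T)=\Omega(T^{2+\alpha})$ by Lemma 5.

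Conversely, a chain of fewer than $T$ readers, each using $O(T^\alpha)$ phases, produces an output in every slot from $2$ on. It needs $O(T^{2+\alpha})$ beacons. ∎

## 6 Conclusion

We determined the extreme growth rates of the number of processes needed to flood a location until time $T$. For a floodable location with unbounded width, they are $\log T$ and $T^2$ with one clock, and $\log T/\log\log T$ and $T^3$ with two or more clocks. The cubic bound also replaces cutoffs for behaviors with a bounded duration and a bounded number of steps.

Strict clock constraints are essential for all four extremes. For closed automata the only unbounded rates are the $T^{1/h}$, and the rate can be computed.

For automata with strict constraints, we have not classified all intermediate rates. Every rational exponent in $(0,3]$ occurs. It remains open whether $\log w(T)/\log T$ always converges to a rational number, and whether such a limit can be computed.
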